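# Perfectly Stealthy Backdoor Attack via Sampling Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence-driven sampling makes a backdoor harder to detect by placing the trigger on samples near the decision boundary. We show that the sampling step can plant a backdoor by itself, and that it can do so with no statistical trace. Our attacker fixes a secret random trigger and decides only which clean samples enter the training set. The resulting split is *exactly* uniform, even to a defender who holds all the clean data. Nevertheless, for every learner with a linear last layer on fixed features, the trigger shifts all test inputs by an explicit multiple of the learner's train–holdout margin gap on boundary samples, plus an error of bounded variance. For the hard-margin SVM on two high-dimensional balls, we find the smallest effective trigger at every edit budget, including the leading constant, both with and without stealthiness. Our sampler attains the first threshold. The ratio of the two thresholds is the exact price of stealthiness, and it tends to one for small budgets.

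## 1 Introduction

A backdoored classifier behaves normally on clean inputs and predicts a target label once a trigger is added. The usual attack has two steps: select a few training samples, then stamp the trigger on them and possibly change their labels (Gu et al., 2017; Chen et al., 2017).

He et al. (2024) showed that the first step matters for stealthiness. Their confidence-driven boundary sampling (CBS) poisons samples on which a surrogate model is uncertain, and it resists defenses better than random sampling. They explain this through an SVM trained on two uniform balls, where they also observe a trade-off between effectiveness and stealthiness. However, CBS still alters the selected samples, so anyone with a clean copy of the data can detect it. This suggests removing the second step altogether:

<p align="center"><i>Can sampling alone plant a backdoor while being distributed exactly like random sampling?</i></p>

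We answer yes. The attacker we consider controls only the split of a clean pool into training and held-out data. Our method, **dithered boundary sampling** (DBS), scores each boundary sample by its alignment with the trigger. It then adds correlated noise that makes the scores independent, and keeps the samples with high scores. The split is exactly uniform, but it remains correlated with the trigger. A learner that fits the kept boundary samples better than the held-out ones converts this correlation into a backdoor (Theorem 4.2). This holds for every pool, and for any defense that the learner applies before it outputs an affine classifier.

We then solve the two-ball SVM model in high dimension. Take $N$ samples from balls of radius $\sqrt d$ whose centers are $2m$ apart. A stealthy sampler needs a trigger of norm $(1+o(1))\sqrt{\pi/2}\,m^2$. DBS reaches this bound by changing the membership of about
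$$\frac dm\sqrt{2\log(Nm/d)}$$
samples, whereas a sampler that ignores confidence must change a constant fraction of all $N$. We determine the threshold for every edit budget on this scale (Theorem 4.4), and also for attackers who do not try to hide (Theorem 4.5). Together these give the exact effectiveness–stealthiness trade-off for sampling attacks in this model.

## 2 Related works

### 2.1 Backdoor attacks and defenses

Many defenses search for poisoned samples as outliers (Tran et al., 2018). Khaddaj et al. (2023) argue that, without structural assumptions, a trigger cannot be told apart from a natural feature. Flynn et al. (2026) give a high-dimensional analysis of attacks that inject the trigger.

The strongest undetectability guarantees we know concern a malicious *trainer*. Those of Goldwasser et al. (2022) and Choudhary et al. (2026) are computational. Bogdanov et al. (2026) obtain a statistical guarantee, with small but nonzero total variation distance, by tampering with a random first layer. Their backdoors apply to deep networks and are also hard for outsiders to reproduce, which we do not claim. In our setting the attacker has no access to training, the distance is zero, and no hardness assumption is used.

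### 2.2 Samplings in backdoor attacks

Samples have been selected for trigger injection by forgetting events (Xia et al., 2022), by confidence (He et al., 2024), and by learned set scores (Muhamed et al., 2026).

The closest attacks leave the inputs unchanged. They flip labels (Jha et al., 2023), reorder batches (Shumailov et al., 2021), omit samples to misclassify one test point (Barash et al., 2021), or select a subset of preference data (Aden-Ali et al., 2026). Fukuchi et al. (2020) use stealthily biased subsamples to deceive fairness audits. We know of no earlier backdoor attack whose output is exactly a uniform subsample.

We borrow several ideas. Exact equality of laws is Cachin's (1998) notion of steganographic security. Correlating a sampler's coins with a key underlies distortion-free and undetectable watermarks (Kuditipudi et al., 2024; Christ et al., 2024). Radioactive data aligns a classifier with a random direction by modifying images (Sablayrolles et al., 2020). The train–holdout gap is the signal used in tracing and dataset inference (Dwork et al., 2015; Maini et al., 2021).

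Precise SVM analyses are available when $N\asymp d$ (Kammoun and Alouini, 2020) and when $d\gg N$ (Hsu et al., 2021). We need one that allows $N\gg d$ and holds uniformly over adversarially chosen training subsets.

## 3 Definition and Notation

### 3.1 Threat model

Let $D=\{(x_i,y_i)\}_{i=1}^N$ be a clean pool, with $x_i\in\mathbb R^d$ and $y_i\in\{\pm1\}$. The target label is $+1$. As in the analysis of He et al. (2024), $\mathbb R^d$ is a fixed latent space in which the trigger acts additively.

A *split* $\sigma\in\{\pm1\}^N$ has training set $S=\{i:\sigma_i=1\}$. The honest split $\sigma^0$ is uniform, with training set $S^0$. The secret trigger pattern is $t\sim\mathcal N(0,I_d)$. The objects $D$, $\sigma^0$ and $t$ are independent, so the trigger cannot be adapted to the data or to the model.

The defender and the victim may see $D$ and the released split $\sigma$, but not $t$ or $\sigma^0$. A *victim* is any randomized map from $(D,\sigma)$ to a classifier $f(x)=\langle w,x\rangle+b$ with $w\ne0$. It may include filtering, retraining, or any other defense.

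### 3.2 A general pipeline for sampling attacks

**(1) Sampling.** A *sampler* is a randomized map $(D,t,\sigma^0)\mapsto\sigma$. Its *edits* are $\Delta=\{i:\sigma_i\ne\sigma_i^0\}$. An edit adds or removes one genuine sample.

**(2) Activation.** At test time, $x$ is replaced by $x+\epsilon t/\|t\|$. The attack success rate (ASR) is the probability, given $f$ and $t$, that a fresh triggered sample of class $-1$ is classified as $+1$.

**Definition 3.1 (Stealthiness).** A sampler is *perfectly stealthy* if $\sigma$ is uniform conditionally on $D$. A sequence of samplers is *weakly stealthy* if every sequence of tests on $(D,\sigma)$ whose false-alarm probability under the honest split tends to zero also has detection probability tending to zero.

Under perfect stealthiness, the pool, the split and the trained model have the same joint law as without an attack. Our attack satisfies this strong notion, while our lower bound for stealthy attacks assumes only the weak one.

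We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $a_+=\max(a,0)$.

## 4 Method

### 4.1 Revisit boundary sampling

Two observations motivate the method.

**Which memberships matter.** Normalize a hard-margin SVM to have functional margin one, and add a held-out sample $(x,y)$ that preserves separability. If $yf(x)\ge1$, the solution does not change. Otherwise the new constraint is active. Thus inclusion raises $yf(x)$ by exactly $(1-yf(x))_+$, and only low-confidence samples give the attacker any influence.

**Why greedy selection is visible.** One could keep sample $i$ whenever $\langle y_ix_i,t\rangle>0$. Averaged over $t$, two such decisions have correlation $\frac2\pi\arcsin\cos\angle(y_ix_i,y_jx_j)$. Similar samples are then kept together, and a defender can test for this without knowing $t$. DBS cancels these correlations.

### 4.2 Dithered boundary sampling (DBS)

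**Definition 4.1 (Boundary weights).** Let $\hat\gamma_i$ be the signed margin of $(x_i,y_i)$ under a surrogate computed from $D$. For a cutoff $\rho$ and a scale $c>0$, set
$$h_i=c(\rho-\hat\gamma_i)_+,\qquad U=\{i:h_i>0\}.$$

With two classes, softmax confidence increases with the margin, so $U$ is a set of lowest-confidence samples, as in CBS. Let $\bar x_{+}$ and $\bar x_-$ be the class means within $U$. Let $V$ be the matrix with rows $y_i(x_i-\bar x_{y_i})$ for $i\in U$, and assume $L:=\|V\|_{\rm op}>0$.

> **Algorithm 1: DBS**
>
> **Input:** pool $D$, weights $h$, trigger $t$, honest split $\sigma^0$, threshold $\theta\ge0$.
>
> 1. Set $A=V/L$ and draw a fresh $\zeta\sim\mathcal N(0,I_{|U|})$.
> 2. Compute the dithered scores $g=At+(I-AA^\top)^{1/2}\zeta$.
> 3. If $i\in U$ and $h_i|g_i|>\theta$, set $\sigma_i=\operatorname{sign}(g_i)$. Otherwise set $\sigma_i=\sigma^0_i$.
>
> **Output:** split $\sigma$.

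### 4.3 Theoretical understandings

We address three questions. **(Q1)** What does DBS do to an unknown victim? **(Q2)** Can another stealthy sampler do better? **(Q3)** How much effectiveness does stealthiness cost?

For **(Q1)**, let $\gamma_i=y_if(x_i)/\|w\|$ be the victim's margin on sample $i$, and let $\bar\gamma_\pm$ be its class averages over $U$. Define the *margin gap*
$$\Gamma=\sum_{i\in U}2\varphi(\theta/h_i)\,\sigma_i\,(\gamma_i-\bar\gamma_{y_i}).$$
When $\theta=0$, a class with $k$ kept and $k'$ held-out boundary samples contributes $\sqrt{2/\pi}\,\frac{2kk'}{k+k'}$ times the difference between their average margins. Thus $\Gamma$ measures overfitting near the boundary.

**Theorem 4.2 (Stealthiness and effect on any victim).** *For every pool, every choice of weights computed from it, and every $\theta\ge0$, DBS is perfectly stealthy and makes $\sum_{i\in U}\Phi(-\theta/h_i)$ edits in expectation. For every victim,*
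$$\frac{\langle w,t\rangle}{\|w\|}=\frac{\Gamma}{L}+W,\qquad \mathbb E[W\mid D,\sigma,f]=0,\qquad \mathbb E[W^2\mid D,\sigma,f]\le1 .$$

Hence the trigger moves every input, however confident, by the signed distance $\epsilon(\Gamma/L+W)/\|t\|$ toward the target side. The factor $1/L$ is optimal up to $\sqrt2$ on every pool.

**Proposition 4.3 (Optimality of the factor).** *Take $\theta=0$ in the definition of $\Gamma$. For every $D$ and $U$ with $L>0$, there is a victim against which every perfectly stealthy sampler has $\mathbb E[\langle w,t\rangle/\|w\|]\le\sqrt2\,\mathbb E[\Gamma]/L$, with $\mathbb E[\Gamma]>0$.*

Both proofs are in Appendix 6.1.

For **(Q2)** and **(Q3)** we use the two-ball model. The samples are i.i.d., $y_i$ is uniform, and $x_i$ is uniform in the ball of radius $\sqrt d$ around $y_im\nu$, where $\|\nu\|=1$. The victim trains a hard-margin SVM with intercept on $S$. We let $d\to\infty$ and assume
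$$N\ge d,\qquad (\log N)^{3/2}=o(m),\qquad m=o(\sqrt d). \tag{1}$$
The balls intersect as sets, but the pool is linearly separable with probability tending to one. Write
$$y_ix_i=(m-\xi_i)\nu+z_i,\qquad z_i\perp\nu,$$
so that a large $\xi_i$ means low confidence. Define $\tau\in(0,m)$ and $J$ by
$$J=\frac N2\,\mathbb P(\xi_1>\tau)=\frac{d\tau}{m-\tau}. \tag{2}$$
The solution is unique by monotonicity, and Lemma 6.1 gives $J\sim\frac dm\sqrt{2\log(Nm/d)}$.

A sampler has *budget* $\kappa$ if $\mathbb P(|\Delta|\le\kappa J)\to1$. Budget $\infty$ means no restriction. Competing samplers may know the victim and all model parameters. DBS uses only $\tau$ and the centroid surrogate:
$$\hat\mu=\frac1N\sum_i y_ix_i,\qquad \hat\gamma_i=\frac{\langle y_ix_i,\hat\mu\rangle}{\|\hat\mu\|},\qquad h_i=\tau\,(\|\hat\mu\|-\tau-\hat\gamma_i)_+ . \tag{3}$$

Let $X\sim\mathrm{Exp}(1)$ and $G\sim\mathcal N(0,1)$ be independent, and put
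$$Q(\theta,\lambda)=\mathbb E\,(X|G-\lambda|-\theta)_+,\qquad \Psi(\kappa)=\min_{\theta\ge0}\{\theta\kappa+Q(\theta,0)\}.$$
The minimizer $\theta_\kappa$ solves $\mathbb P(X|G|>\theta_\kappa)=\min(\kappa,1)$, and $\Psi(\kappa)=\mathbb E[X|G|;\,X|G|>\theta_\kappa]$. In particular $\Psi(\kappa)=\sqrt{2/\pi}$ for $\kappa\ge1$, and we give $\Psi(\infty)$ the same value.

**Theorem 4.4 (Sharp threshold with stealthiness).** *Assume (1). Fix $\kappa\in(0,\infty]$ and $\beta>0$, and let $\epsilon=\beta m^2$.*

*(a) If $\beta>1/\Psi(\kappa)$, then DBS with weights (3) and a suitable constant $\theta$ is perfectly stealthy and has budget $\kappa$. Its ASR and the clean accuracy both tend to $1$ in probability.*

*(b) If $\beta<1/\Psi(\kappa)$, then every weakly stealthy sampler with budget $\kappa$ has ASR tending to $0$ in probability.*

For example, let $N=d^{10}$ and $m=\log^2d$. Then $O(d/\log^{3/2}d)$ edits make a trigger of norm $1.26\log^4d$ succeed on inputs of norm about $\sqrt d$. No weakly stealthy sampler succeeds with norm $1.25\log^4d$, whatever its budget.

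The proof is in Appendices 6.2 and 6.3. Its main step shows that the SVM's dual weights are approximately a truncated linear function of confidence, simultaneously for all relevant training subsets. A stealthy attacker cannot move the truncation level. An unconstrained attacker can, and this leads to a second threshold.

**Theorem 4.5 (Sharp threshold without stealthiness).** *For each $\theta>0$, the equation $\lambda=Q(\theta,\lambda)$ has a unique solution $\lambda(\theta)$. For $\kappa\in(0,\infty)$, set*
$$\Psi^*(\kappa)=\min_{\theta>0}\{\theta\kappa+\lambda(\theta)\}.$$
*Assume (1), fix $\beta>0$, and let $\epsilon=\beta m^2$. If $\beta>1/\Psi^*(\kappa)$, some sampler with budget $\kappa$ has ASR tending to $1$ in probability. If $\beta<1/\Psi^*(\kappa)$, every sampler with budget $\kappa$ has ASR tending to $0$ in probability.*

Stealthiness therefore lengthens the required trigger by exactly the factor $\Psi^*(\kappa)/\Psi(\kappa)$.

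**Proposition 4.6 (Effectiveness–stealthiness trade-off).** *For every $\kappa\in(0,\infty)$ we have $\Psi^*(\kappa)>\Psi(\kappa)$. Moreover,*
$$\frac{\Psi^*(\kappa)}{\Psi(\kappa)}\to1\quad(\kappa\to0),\qquad\qquad \frac{\Psi^*(\kappa)}{\Psi(\kappa)}\sim\sqrt{\pi\log\kappa}\quad(\kappa\to\infty).$$

Finally, the small number of edits depends on using confidence.

**Proposition 4.7 (Sampling without confidence).** *Assume (1). Suppose $\Delta$ is contained in a random set of expected size $o(N)$ that is independent of $(\xi_1,\dots,\xi_N)$. Then the ASR at $\epsilon=\beta m^2$ tends to $0$ in probability for every fixed $\beta>0$.*

This covers the honest split, so the trigger in Theorem 4.4(a) works only because of the edits.

**Remark 4.8 (Detection and removal).** An undetectable backdoor can still be avoided. Under a perfectly stealthy sampler, the centroid classifier $w=|S|^{-1}\sum_{i\in S}y_ix_i$, $b=0$ satisfies $\|w-m\nu\|=O_P(\sqrt{d/N})$. When $N\gg d$, it therefore resists triggers of norm $O(m^2)$. Also, an adversary who reads the SVM's weights can flip its predictions with a perturbation of norm about $m$. What the backdoor provides is a perturbation that was fixed before the data existed.

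## 5 Conclusion

A uniformly random split of clean data can carry a backdoor, whose strength is set by how much the victim overfits its boundary samples. For the SVM on two balls, DBS is optimal among stealthy samplers at every budget. As the budget shrinks, it becomes asymptotically optimal among all samplers. Since inspecting the split reveals nothing, a victim should draw its own split or control its margin gap. Our results are theoretical and concern affine classifiers on fixed features. We report no experiments, and the case of learned features remains open.

## 6 Appendix

### 6.1 Proofs for arbitrary pools

**Proof of Theorem 4.2.** Condition on $D$. The pair $(t,g)$ is centered Gaussian, with
$$\operatorname{Cov}(g)=AA^\top+(I-AA^\top)=I,\qquad \operatorname{Cov}(t,g)=A^\top .$$
Hence the pairs $(g_i,\sigma_i^0)$ are independent across $i$. Negating a pair preserves its law and negates $\sigma_i$, so $\sigma$ is uniform. An index $i\in U$ is edited exactly when $-\sigma_i^0g_i>\theta/h_i$, which has probability $\Phi(-\theta/h_i)$.

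The same symmetry gives $\mathbb E[g_i^2\mid\sigma_i]=1$ and
$$\mathbb E[g_i\mid\sigma_i]=\sigma_i\,\mathbb E[g_i\sigma_i]=\sigma_i\,\mathbb E\big[|g_i|;\,|g_i|>\theta/h_i\big]=2\varphi(\theta/h_i)\,\sigma_i .$$
The $g_i$ remain independent given $\sigma$, so $\operatorname{Cov}(g\mid\sigma)\preceq I$.

The residual $t-A^\top g$ is centered, has covariance $I-A^\top A$, and is independent of $(g,\sigma^0)$. Therefore
$$\mathbb E[t\mid\sigma]=\frac1L\sum_{i\in U}2\varphi(\theta/h_i)\,\sigma_i\,y_i(x_i-\bar x_{y_i}),\qquad \operatorname{Cov}(t\mid\sigma)\preceq I .$$
Given $(D,\sigma)$, the classifier is independent of $t$. Taking the inner product with $w/\|w\|$ completes the proof. ∎

**Proof of Proposition 4.3.** Choose a unit vector $p$ with $\|Vp\|=L$. Let the victim output $w=\operatorname{sign}(\langle Vp,\sigma_U\rangle)\,p$, with $\operatorname{sign}(0)=1$. Every sampler has
$$\mathbb E\langle w,t\rangle\le\mathbb E|\langle p,t\rangle|=\sqrt{2/\pi}.$$
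For uniform signs, $\mathbb E|\langle a,\sigma\rangle|\ge\|a\|/\sqrt2$ for all $a$ (Szarek, 1976). So every perfectly stealthy sampler has
$$\mathbb E\Gamma=\sqrt{2/\pi}\;\mathbb E|\langle Vp,\sigma_U\rangle|\ge\sqrt{2/\pi}\,L/\sqrt2. \qquad ∎$$

### 6.2 The SVM on two balls

Assume (1) from now on. Random limits are in probability, and "w.h.p." means with probability tending to one. Let $t_\perp$ be the component of $t$ orthogonal to $\nu$, and define
$$u_i=\tau(\xi_i-\tau),\qquad s_i=\langle z_i,t_\perp\rangle/\|t_\perp\|.$$
Conditioning on $t$ shows that the pairs $(\xi_i,s_i)$ are i.i.d. and independent of the labels and of $\sigma^0$. Each is distributed as two coordinates of a uniform point in the ball, with density
$$p_d(\xi,s)=\frac1{2\pi}\Big(1-\frac{\xi^2+s^2}{d}\Big)_+^{(d-2)/2}\le3\,\varphi(\xi)\varphi(s). \tag{4}$$
The bound follows from $\log(1-x)\le-x$. It implies $\max_i|\xi_i|=O_P(\sqrt{\log N})=o_P(m)$, so the pool is separable w.h.p.

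**Lemma 6.1 (Boundary samples).** *We have $\tau\sim\sqrt{2\log(Nm/d)}$, $J\to\infty$ and $J\log N=o(d)$. If $|F|+F^2$ is integrable against $e^{-u}\varphi(s)$ on $\mathbb R^2$, then for all $c,\varsigma\in\{\pm1\}$,*
$$\frac1J\sum_{i:\,y_i=c,\ \sigma^0_i=\varsigma}F(u_i,s_i)\ \to\ \frac12\iint F(u,s)\,e^{-u}\varphi(s)\,du\,ds .$$
*For $F(u,s)=\chi((u-\ell)_+,s)$ with $\chi(0,\cdot)=0$, the limit equals $\frac12e^{-\ell}\,\mathbb E\chi(X,G)$.*

*Proof.* If $x\to\infty$ and $x^4=o(d)$, then (4) gives
$$p_d(x+u/x,s)/\varphi(x)\to e^{-u}\varphi(s)$$
pointwise, with the left side at most $3e^{-u}\varphi(s)$. By dominated convergence, $\mathbb P(\xi_1>x)\sim\varphi(x)/x$.

Let $\Lambda=\log(Nm/d)$, so that $\Lambda\to\infty$ and $\Lambda\le\log N$ eventually. Fix $\eta\in(0,1)$ and take $x^2=2(1\pm\eta)\Lambda$, which satisfies $x^4=o(d)$ by (1). The ratio of $\frac N2\mathbb P(\xi_1>x)$ to $dx/(m-x)$ has order $e^{\mp\eta\Lambda}/\Lambda$. It tends to $0$ for one sign and to $\infty$ for the other, so $\tau^2\sim2\Lambda$. The claims on $J\sim d\tau/m$ follow from (1).

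Since $J\sim N\varphi(\tau)/(2\tau)$, the density of $(u_i,s_i)$ multiplied by $N/J$ converges to $2e^{-u}\varphi(s)$ and is dominated by a constant multiple of it. Each pair $(c,\varsigma)$ has probability $1/4$. So the normalized sum has the stated limiting mean, and its variance is $O(1/J)$. ∎

Let $Z$ be the matrix with rows $z_i$, and let $H=ZZ^\top/d-I_N$.

**Lemma 6.2 (Near-orthogonality).** *There is $\delta=o_P(1)$ such that*
$$|\alpha^\top H\alpha|\le\delta\big(\|\alpha\|+\|\alpha\|_1/\sqrt J\big)^2\qquad\text{for all }\alpha\in\mathbb R^N.$$

*Proof.* A uniform point of the ball can be written as $\sqrt d\,\omega^{1/d}\tilde g/\|\tilde g\|$, where $\omega$ is uniform on $[0,1]$ and $\tilde g\sim\mathcal N(0,I_d)$. Since $\log N=o(d)$, a union bound gives $z_i=R_i\tilde z_i$, where $\max_i|R_i-1|\to0$ and the $\tilde z_i$ are independent standard Gaussian vectors in $\nu^\perp$.

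For $k\le n$, all singular values of a $k\times n$ standard Gaussian matrix lie within $\sqrt k+r$ of $\sqrt n$ with probability at least $1-2e^{-r^2/2}$ (Davidson and Szarek, 2001). Take $K=\lceil J\rceil$, $k=2K$, $n=d-1$ and $r^2=6K\log N=o(d)$. A union bound over at most $N^{2K}$ sets of rows shows that the largest operator norm $\delta$ of a $2K\times2K$ principal submatrix of $H$ is $o_P(1)$.

Following Candès et al. (2006), sort the coordinates of $\alpha$ by decreasing magnitude and cut them into blocks $\alpha^{(1)},\alpha^{(2)},\dots$ of size $K$. Then $\|\alpha^{(j+1)}\|\le\|\alpha^{(j)}\|_1/\sqrt K$, so
$$\sum_j\|\alpha^{(j)}\|\le\|\alpha\|+\|\alpha\|_1/\sqrt K.$$
Now sum the bound $|\alpha^{(j)\top}H\alpha^{(l)}|\le\delta\|\alpha^{(j)}\|\|\alpha^{(l)}\|$ over $j$ and $l$. ∎

For a set $S$ containing both classes, define its *levels* $\ell_+$ and $\ell_-$ as the unique solutions of
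$$\sum_{i\in S,\ y_i=c}(u_i-\ell_c)_+=J/2,\qquad c\in\{\pm1\}.$$
For every $i$ in the pool put $a_i=(u_i-\ell_{y_i})_+$, and set
$$T(S)=\frac1J\sum_{i\in S}a_is_i .$$
Call $S$ *$B$-regular* if it contains both classes and $|\ell_\pm|\le B$.

**Lemma 6.3 (The SVM on every regular subset).** *Fix $B$. Uniformly over all $B$-regular sets $S$, the SVM trained on $S$ can be scaled so that*
$$\|w-m\nu\|=o_P(m),\qquad b=o_P(m^2),\qquad \langle w,t\rangle/\|t\|=T(S)+o_P(1).$$

*Proof.* All error bounds below are independent of $S$.

*Step 1: the dual problem.* The SVM hyperplane is the perpendicular bisector of a shortest segment between the convex hulls of the two classes (Bennett and Bredensteiner, 2000). Write its endpoints as $p_c=\frac2J\sum_{i\in S,\,y_i=c}\hat\alpha_ix_i$, and take
$$w=\frac{p_+-p_-}2,\qquad b=-\frac{\langle w,p_++p_-\rangle}2.$$
Then $\hat\alpha$ minimizes $\|\frac1J\sum_{i\in S}\alpha_iy_ix_i\|^2$ over nonnegative $\alpha\in\mathbb R^S$ with sum $J/2$ in each class. Using $\xi_i=\tau+u_i/\tau$ and $(m-\tau)/\tau=d/J$, this objective equals
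$$(m-\tau)^2+\frac d{J^2}\Big[\mathcal L(\alpha)+\alpha^\top H\alpha+\frac{\langle\alpha,u\rangle^2}{\tau^2d}\Big],\qquad \mathcal L(\alpha)=\|\alpha\|^2-2\langle\alpha,u\rangle . \tag{5}$$

*Step 2: comparison with a feasible point.* The vector $\alpha^*=(a_i)_{i\in S}$ is feasible. Put $r_i=(\ell_{y_i}-u_i)_+$, so that $\alpha_i^*-u_i=r_i-\ell_{y_i}$ and $\alpha_i^*r_i=0$. The class sums are fixed, so every feasible $\alpha$ satisfies
$$\mathcal L(\alpha)-\mathcal L(\alpha^*)=\|\alpha-\alpha^*\|^2+2\langle\alpha,r\rangle .$$
Since $a_i\le(u_i+B)_+$, Lemma 6.1 shows that $\|\alpha^*\|^2$, $\langle\alpha^*,u\rangle$ and $\langle\alpha^*,s\rangle$ are $O_P(J)$.

At $\alpha^*$, the last two terms in the bracket of (5) are $o_P(J)$, by Lemma 6.2 and $J=o(d)$. At $\hat\alpha$, their sum is at least
$$-\delta(\|\hat\alpha\|+\sqrt J)^2\ge-2\delta\|\hat\alpha-\alpha^*\|^2-o_P(J).$$
Optimality of $\hat\alpha$ therefore gives
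$$\|\hat\alpha-\alpha^*\|^2=o_P(J),\qquad \langle\hat\alpha,r\rangle=o_P(J). \tag{6}$$

*Step 3: direction and intercept.* By (6), $\|\hat\alpha\|=O_P(\sqrt J)$. Applying Lemma 6.2 to each class separately,
$$\|c\,p_c-m\nu\|\le\max_i|\xi_i|+O_P(\sqrt{d/J})=o_P(m),$$
because $d/J\le m$ eventually. This proves the first two claims.

*Step 4: response to the trigger.* Let $\tilde s_i=(|s_i|-(-B-u_i)_+)_+$, so that $|s_i|\le r_i+\tilde s_i$. As $\tilde s_i\le|s_i|\,\mathbf 1\{u_i>-B-|s_i|\}$, Lemma 6.1 gives $\|\tilde s\|^2=O_P(J)$. Using $\alpha_i^*r_i=0$ and (6),
$$|\langle\hat\alpha-\alpha^*,s\rangle|\le\langle\hat\alpha,r\rangle+\|\hat\alpha-\alpha^*\|\,\|\tilde s\|=o_P(J).$$
Finally,
$$\frac{\langle w,t\rangle}{\|t\|}=\langle w,\nu\rangle\frac{\langle\nu,t\rangle}{\|t\|}+\frac{\|t_\perp\|}{\|t\|}\,\frac{\langle\hat\alpha,s\rangle}J=O_P\Big(\frac m{\sqrt d}\Big)+T(S)+o_P(1),$$
and $m=o(\sqrt d)$. ∎

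For a fresh sample $x=-m\nu+n$ and $\epsilon=\beta m^2$, Lemma 6.3 yields
$$m^{-2}f(x+\epsilon t/\|t\|)=\beta\,T(S)-1+o_P(1)+m^{-2}\langle w,n\rangle . \tag{7}$$
Given $w$, the last term is centered with variance at most $\|w\|^2/m^4=o_P(1)$. Suppose $S$ is $B$-regular w.h.p., and fix $\eta>0$. Then the ASR tends to $1$ if $\beta T(S)\ge1+\eta$ w.h.p., and to $0$ if $\beta T(S)\le1-\eta$ w.h.p. The same calculation without the trigger, for both classes, shows that the clean accuracy tends to $1$.

It remains to optimize $T$. Let $\Delta_B=\{i\in\Delta:u_i>-B\}$.

**Lemma 6.4 (Value of the edits).** *Fix $B$, $\theta\ge0$ and $\lambda\in\mathbb R$. Uniformly over $B$-regular sets $S$,*
$$T(S)\le\lambda+\theta\,\frac{|\Delta_B|}J+\frac{e^{-\ell_+}+e^{-\ell_-}}2\big(Q(\theta,\lambda)-\lambda\big)+o_P(1).$$

*Proof.* Since $\sum_{i\in S}a_i=J$,
$$T(S)=\lambda+\frac1J\sum_{i\in S^0}a_i(s_i-\lambda)-\frac1J\sum_{i\in\Delta}\sigma_i^0a_i(s_i-\lambda).$$
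Only $\Delta_B$ contributes to the last sum. Applying $v\le\theta+(v-\theta)_+$ to each of its terms gives
$$T(S)\le\lambda+\theta\frac{|\Delta_B|}J+\frac1J\sum_{i\in S^0}a_i(s_i-\lambda)+\frac1J\sum_{i=1}^N\big(-\sigma^0_ia_i(s_i-\lambda)-\theta\big)_+ . \tag{8}$$
For a fixed value of $\ell_c$, Lemma 6.1 shows that the contribution of class $c$ to the last two terms tends to $\frac12e^{-\ell_c}(Q(\theta,\lambda)-\lambda)$. As a function of $\ell_c\in[-B,B]$, this contribution is Lipschitz with constant
$$\frac2J\sum_i\mathbf 1\{u_i>-B\}\,|s_i-\lambda|=O_P(1).$$
Hence the convergence is uniform in $\ell_c$. ∎

### 6.3 Proofs of the thresholds

**Proof of Theorem 4.4(b).** For the honest split and each fixed $\ell$, Lemma 6.1 gives
$$\frac1J\sum_{i\in S^0,\,y_i=c}(u_i-\ell)_+\to\tfrac12e^{-\ell}.$$
By monotonicity, its levels tend to $0$. So for each $\eta>0$, the test "$S$ is not $\eta$-regular" has vanishing false-alarm probability. It follows that every weakly stealthy sampler satisfies
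$$\ell_\pm\to0. \tag{9}$$
Apply Lemma 6.4 with $\lambda=0$ and $\theta=\theta_\kappa$, taking $\theta=0$ when $\kappa=\infty$. This gives $T(S)\le\Psi(\kappa)+o_P(1)$, and (7) completes the proof. ∎

**Proof of Theorem 4.4(a).** The function $\Psi$ is concave, hence continuous on $(0,\infty)$. Choose $\kappa'<\min(\kappa,1)$ with $\beta\Psi(\kappa')>1$, and let $\theta=\theta_{\kappa'}$. Theorem 4.2 gives perfect stealthiness, and hence (9). By (7), it suffices to show that $|\Delta|/J\to\kappa'$ and $T(S)\to\Psi(\kappa')$.

*Step 1: the surrogate is accurate.* Let $n_i=y_ix_i-m\nu$, and let $\bar n$ be their average. Then $\|\bar n\|=O_P(1)$ and $m\langle\bar n,\nu\rangle=o_P(1)$, because $N\ge d\gg m^2$.

The vector $\bar n-n_i/N$ is independent of $n_i$ and has norm at most $\|\bar n\|+1$. By (4), a union bound, and $\|n_i\|^2/N\le1$, we get $\max_i|\langle n_i,\bar n\rangle|=O_P(\sqrt{\log N})$. Since $\|\hat\mu\|=m+O_P(1)$, uniformly in $i$,
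$$\|\hat\mu\|-\hat\gamma_i=\frac{m\xi_i+m\langle\bar n,\nu\rangle+\|\bar n\|^2-\langle n_i,\bar n\rangle}{\|\hat\mu\|}=\xi_i+O_P\Big(\frac{\sqrt{\log N}}m\Big).$$
Hence $h_i=(u_i+o_P(1))_+$ uniformly in $i$.

Now compare $h_i$ with $(u_i\pm\eta)_+$, apply Lemma 6.1, and let $\eta\to0$. For every nondecreasing $\chi$ of polynomial growth with $\chi(0)=0$, this gives
$$\frac1J\sum_i\chi(h_i)\to2\,\mathbb E\chi(X). \tag{10}$$
In particular, $|U|/J\to2$ and $\|h\|^2=O_P(J)$. Also $U\subseteq\{i:u_i>-1\}$ w.h.p., so $\|u_U\|^2$ and $\|s_U\|^2$ are $O_P(J)$.

*Step 2: dithering loses nothing to first order.* Let $\Pi$ be the orthogonal projection on $\mathbb R^U$ that subtracts class means. Then $I-\Pi$ has rank at most two, and
$$V=\Pi\,(Z_U-u_U\nu^\top/\tau).$$
Lemma 6.2, with $\|\alpha\|_1\le\sqrt{|U|}\,\|\alpha\|$, gives $\|Z_UZ_U^\top/d-I\|_{\rm op}\to0$. As $Z_U\nu=0$ and $\|u_U\|^2=o_P(d)$, we obtain $\|VV^\top/d-\Pi\|_{\rm op}\to0$. Consequently,
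$$L/\sqrt d\to1,\qquad \operatorname{tr}(I-AA^\top)=o_P(J),\qquad \|A-Z_U/\sqrt d\|_F^2=o_P(J).$$
The sum of the last two quantities equals $\mathbb E[\|g-Z_Ut/\sqrt d\|^2\mid D]$. Since $Z_Ut=\|t_\perp\|\,s_U$ and $\|t_\perp\|/\sqrt d\to1$, we conclude that
$$\|g-s_U\|^2=o_P(J). \tag{11}$$

*Step 3: cost and gain.* By (9) and Step 1, $|a_i-h_i|\le o_P(1)\,\mathbf 1\{u_i>-1\}$ uniformly in $i$, w.h.p. With (11) and Cauchy–Schwarz,
$$T(S)=\frac1J\sum_{i\in U}h_ig_i\mathbf 1\{\sigma_i=1\}+o_P(1).$$
Given $D$, the summands are independent, with means $h_i\varphi(\theta/h_i)$ and variances at most $h_i^2$. The edit indicators are also independent, with means $\Phi(-\theta/h_i)$. Now (10) gives
$$T(S)\to2\,\mathbb E[X\varphi(\theta/X)]=\mathbb E[X|G|;\,X|G|>\theta]=\Psi(\kappa'),$$
$$|\Delta|/J\to2\,\mathbb E\,\Phi(-\theta/X)=\mathbb P(X|G|>\theta)=\kappa'. \qquad ∎$$

**Proof of Theorem 4.5.**

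*Step 1: the function $\lambda(\theta)$.* For $\theta>0$, dominated convergence shows that $Q$ is $C^1$, with
$$-\partial_\theta Q=\mathbb P(X|G-\lambda|>\theta),$$
$$q:=1-\partial_\lambda Q=1+\mathbb E[X\operatorname{sign}(G-\lambda);\,X|G-\lambda|>\theta]>0 .$$
Also,
$$\lambda-Q(\theta,\lambda)=\mathbb E\min(X|G-\lambda|,\theta)-2\,\mathbb E(G-\lambda)_+ . \tag{12}$$
This expression is strictly increasing in $\lambda$, is negative at $0$, and tends to $\theta$ as $\lambda\to\infty$. So it has a unique root $\lambda(\theta)>0$. By the implicit function theorem, $\lambda'(\theta)=\partial_\theta Q/q<0$.

At the root, $2\mathbb E(G-\lambda)_+\le\theta$, so $\lambda(\theta)\to\infty$ as $\theta\to0$. For each fixed $\lambda>0$ we have $Q(\theta,\lambda)\to0$ as $\theta\to\infty$, so $\lambda(\theta)\to0$ in that limit. The minimum defining $\Psi^*(\kappa)$ is therefore attained at some $\theta>0$ with $-\lambda'(\theta)=\kappa$. The function $\Psi^*$ is concave, hence continuous.

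*Step 2: impossibility.* Summing over the whole pool,
$$\frac1J\sum_{y_i=c}(u_i-1)_+\to e^{-1}<\tfrac12.$$
So w.h.p. every subset containing both classes has levels below $1$.

Choose $B\ge2$ with $\frac12e^{B-1}>\kappa+\frac12$. Each class has $(\frac12e^{B-1}+o_P(1))J$ members of $S^0$ with $u_i>1-B$. When $|\Delta_B|\le\kappa J$, more than $J/2$ of them remain in $S$ w.h.p., and this forces $\ell_c>-B$. Thus $S$ is $B$-regular w.h.p.

Lemma 6.4 with $\lambda=\lambda(\theta)$ now gives, for each fixed $\theta>0$,
$$T(S)\le\lambda(\theta)+\theta\,|\Delta_B|/J+o_P(1). \tag{13}$$
Taking the minimizing $\theta$ yields $T(S)\le\Psi^*(\kappa)+o_P(1)$, and (7) applies.

*Step 3: construction.* Choose $\kappa'<\kappa$ with $\beta\Psi^*(\kappa')>1$. Let $\theta$ be a minimizer for $\kappa'$, and set $\lambda=\lambda(\theta)$ and $\ell=\log q$. Make the edits
$$\Delta=\{i:\ -\sigma_i^0\,(u_i-\ell)_+\,(s_i-\lambda)>\theta\}.$$
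Lemma 6.1 gives
$$\frac{|\Delta|}J\to e^{-\ell}\,\mathbb P(X|G-\lambda|>\theta)=-\lambda'(\theta)=\kappa',\qquad \frac1J\sum_{i\in S,\,y_i=c}(u_i-\ell)_+\to\frac{e^{-\ell}q}2=\frac12 .$$
By the same lemma, $\ell'\mapsto\frac1J\sum_{i\in S,\,y_i=c}(u_i-\ell')_+$ converges pointwise. Its limit is strictly decreasing, because every $i\in S^0$ with $s_i>\lambda$ is kept. Hence $\ell_\pm\to\ell$.

We may therefore replace both levels by $\ell$ in $T(S)$, at a cost of $o_P(1)$. For these edits, the inequality $v\le\theta+(v-\theta)_+$ used in (8) is an equality on $\Delta$, and the positive parts vanish off $\Delta$. Thus
$$T(S)\to\lambda+\theta\kappa'+e^{-\ell}\big(Q(\theta,\lambda)-\lambda\big)=\Psi^*(\kappa'),$$
and (7) completes the proof. ∎

**Proof of Proposition 4.6.** For $\lambda>0$, the variable $|G-\lambda|$ strictly stochastically dominates $|G|$. Hence $\lambda(\theta)=Q(\theta,\lambda(\theta))>Q(\theta,0)$. Evaluating at a minimizer for $\Psi^*(\kappa)$ gives $\Psi^*(\kappa)>\Psi(\kappa)$.

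For large $\theta$ we have $\lambda(\theta)\le1$. On $0\le\lambda\le1$,
$$|\partial_\lambda Q|\le\eta(\theta):=\mathbb E[X;\,X(|G|+1)>\theta],$$
and $\eta(\theta)\to0$ as $\theta\to\infty$. Therefore $\lambda(\theta)\le Q(\theta,0)/(1-\eta(\theta))$ for large $\theta$. As $\kappa\to0$ we have $\theta_\kappa\to\infty$, so
$$\Psi^*(\kappa)\le\Psi(\kappa)/(1-\eta(\theta_\kappa)).$$
This proves the first limit.

As $\theta\to0$, equation (12) at the root gives $2\mathbb E(G-\lambda(\theta))_+\sim\theta$. Since $\log\mathbb E(G-\lambda)_+\sim-\lambda^2/2$, it follows that $\lambda(\theta)\sim\sqrt{2\log(1/\theta)}$.

Now let $\kappa\to\infty$. The choice $\theta=1/\kappa$ gives $\Psi^*(\kappa)\le(1+o(1))\sqrt{2\log\kappa}$. For the lower bound, if $\theta\ge(\log\kappa)/\kappa$ then $\theta\kappa\ge\log\kappa$. Otherwise $\lambda(\theta)\ge\lambda((\log\kappa)/\kappa)\sim\sqrt{2\log\kappa}$. Hence $\Psi^*(\kappa)\sim\sqrt{2\log\kappa}$, and dividing by $\Psi(\kappa)=\sqrt{2/\pi}$ proves the second limit. ∎

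**Proof of Proposition 4.7.** Take $B=2$. By independence and Lemma 6.1,
$$\mathbb E|\Delta_B|\le o(N)\,\mathbb P(u_1>-2)=o(J).$$
Step 2 in the proof of Theorem 4.5 uses the edits only through $\Delta_B$. So $S$ is $2$-regular w.h.p., and (13) gives $T(S)\le\lambda(\theta)+o_P(1)$ for every fixed $\theta>0$. Choose $\theta$ large enough that $\beta\lambda(\theta)<1$, and apply (7). ∎
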